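# The Exact Decay Exponent of Optimal Search for a Planar Brownian Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman's allocation problem concerns a target at rest. We study its long-horizon version for a standard planar Brownian target whose initial law has finite moments of all orders. With exponential detection and effort supplied at rate $c>0$, the least probability of no detection by time $T$ has exact order $T^{-\gamma(c)}$, where $\gamma$ is given by a confluent hypergeometric function. One plan attains this order at all horizons, and the mean detection time can be made finite if and only if $c>27\pi/4$. For finitely many searchers with bounded speeds and disc sensors of fixed radii, the optimum is $T^{-\gamma(c)+o(1)}$, where $c$ is an explicit Bessel series. The threshold is the same, although for such searchers we leave the case $c=27\pi/4$ undecided. In both models, all plans with the optimal exponent have the same limiting distribution of effort in rescaled space and logarithmic time.

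## 1. Introduction

The subject of this paper is the allocation problem

$$
\min_{\varphi\ge0}\ Q(T):=\mathbb E\exp\Big(-\int_1^T\varphi(t,X_t)\,dt\Big)
\quad\text{subject to}\quad\int_{\mathbb R^2}\varphi(t,x)\,dx\le c\quad(t\ge1).\tag{1}
$$

Here $X_t=X_0+W_t$, where $W$ is a standard planar Brownian motion and $X_0$ is independent of $W$ with finite moments of all orders. An object is lost at time $0$ and diffuses. From time $1$ on, effort arrives at rate $c$ and is spread with density $\varphi$. The quantity $Q(T)$ is the probability that the object is still missing at time $T$.

For an object at rest in one of finitely many boxes, the corresponding problem is to maximize $\sum_i a_i(1-e^{-b_ix_i})$ over a simplex. It goes back to Koopman [1] and is surveyed by Patriksson [2]. Zhang [3] proposed a smoothing Newton method for its Kuhn–Tucker system, which says that the marginal return is constant on the searched boxes and no larger elsewhere. We start from that system and find an explicit self-similar counterpart for (1).

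Optimality conditions for moving targets were derived by Hellman [4] and by Stromquist and Stone [5], and Brown [6] gave an algorithm for a finite horizon. For searchers who must follow a track, Mangel [7] developed approximations, and the discrete problem is NP-hard [8]. McCabe [9] studied finite mean search times on the line. To our knowledge, earlier work determines neither the optimal decay of $Q(T)$ in the plane nor the resources needed for a finite mean detection time. The plane is a borderline case, because the effort spent and the area over which the target has spread both grow linearly in time.

We answer both questions. For $\gamma>0$, let $F(z)=U(-\gamma,1,z)$ be Tricomi's function, let $\zeta$ be the largest positive root of $2F'=F$, and put

$$
C(\gamma):=\pi\zeta\,(2\gamma+1-\zeta/4).\tag{2}
$$

We show that $C$ is an increasing bijection of $(0,\infty)$. The value of (1) lies between two constant multiples of $T^{-\gamma}$, where $C(\gamma)=c$ (Theorem 11). The threshold for a finite mean is $C(1)=27\pi/4$.

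We then treat searchers with maximal speeds $v_i$ who detect the target exactly when it comes within distance $r_i$. No exponential detection law is assumed, and $v_i,r_i$ are fixed. Their optimum is $T^{-\gamma+o(1)}$ (Theorem 13), where

$$
C(\gamma)=\sum_i\kappa(v_ir_i),\qquad
\kappa(z):=\pi\sum_{n\in\mathbb Z}(-1)^n\frac{I_n(z)}{K_n(z)},\tag{3}
$$

and $I_n,K_n$ are the modified Bessel functions. The proof needs an inequality of independent interest: among tracks of bounded speed, a straight run at full speed maximizes the expected area of the Wiener sausage (Theorem 4). Peres and Sousi [10] proved that standing still minimizes it.

Several tools are borrowed. The logarithmic time change is that of Breiman [11]. Flat ground states are known to characterize the maximal principal eigenvalue under an $L^1$ constraint [12], and our change of measure follows Donsker and Varadhan [13]. Theorem 4 combines reflection comparison [14] with the unfolding of paths [15]. The sausage with constant drift was computed by Hamana and Matsumoto [16]. The replacement of small fixed obstacles by a potential is classical [17].

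Section 2 constructs the plans, and Section 3 proves that their decay exponent is optimal. Section 4 computes examples, and Section 5 concludes.

We write $|E|$ for the area of a set and $|x|$ for the Euclidean norm. The standard normal density on $\mathbb R^2$ is $g$. For a profile or density $G$ on $\mathbb R^2$, we put $G_t(x):=t^{-1}G(x/\sqrt t)$. Convolution with $g_t$ is denoted by $P_t$, and $L:=\frac12\Delta-\frac12y\cdot\nabla$. To *rescale by $t$* means to divide time by $t$ and space by $\sqrt t$.

## 2. Plan Description

We first fix the two models. The only information received before detection is that the search has failed so far, so plans are chosen in advance.

**Definition 1.** An *effort plan of rate $c$* is a Borel function $\varphi\ge0$ satisfying the constraint in (1). Its detection time $\tau$ has $\mathbb P(\tau>T)=Q(T)$.

**Definition 2.** A *team* consists of $k\ge1$ searchers with speeds $v_i>0$, radii $r_i>0$, and given positions at time $1$. A *track plan* is a family of $v_i$-Lipschitz maps $f_i:[1,\infty)\to\mathbb R^2$ starting from these positions. We put

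$$
\tau:=\inf\{t\ge1:|X_t-f_i(t)|\le r_i\text{ for some }i\},\qquad Q(T):=\mathbb P(\tau>T).
$$

The function $F=U(-\gamma,1,\cdot)$ solves $zF''+(1-z)F'+\gamma F=0$, with $F\sim z^\gamma$ and $F'\sim\gamma z^{\gamma-1}$ as $z\to\infty$ [18, Chapter 13]. Let $\psi(z):=e^{-z/2}F(z)$. With $z=|y|^2/2$, define

$$
V(y):=\Big(\gamma+\frac12-\frac z4\Big)\mathbf 1_{\{z\le\zeta\}},\qquad
h(y):=e^{z/2}\psi(\max\{z,\zeta\}),\qquad
\rho:=\frac{h^2g}{\int h^2g}.\tag{4}
$$

Our effort plan is $\varphi(t,x)=V_t(x)$, a truncated paraboloid on a growing disc.

**Lemma 3.** *The root $\zeta$ exists, $V\ge0$, and $\int V=C(\gamma)>0$. The function $h$ is comparable to $(1+|y|)^{2\gamma}$, has a locally Lipschitz gradient of polynomial growth, and satisfies $Lh=(V-\gamma)h$ almost everywhere. Moreover, with $a=a(\gamma):=\max\rho$,*

$$
V\ge0,\qquad a-\rho\ge0,\qquad V\,(a-\rho)=0.\tag{5}
$$

*Proof.* The roots of $2F'=F$ are the zeros of $\psi'$, and $\psi>0>\psi'$ for large $z$. If $\psi'$ had no zero, then $F$ would be positive on $(0,\infty)$. Since $(ze^{-z}F')'=-\gamma e^{-z}F$, the function $ze^{-z}F'$ would decrease to $0$. Hence $F'\ge\text{const}/z>0$ near $0$, forcing $F(0+)=-\infty$. This contradiction shows that $\zeta$ exists, and $\psi$ is positive and decreasing on $[\zeta,\infty)$.

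Integrating $(z\psi')'=(z/4-1/2-\gamma)\psi$ over $[\zeta,\infty)$ gives zero. Therefore $\zeta<4\gamma+2$, and $V>0$ on its disc. Integration of $V$ gives (2).

On radial functions, $L=z\partial_z^2+(1-z)\partial_z$. This verifies the equation for $h$ on both sides of $z=\zeta$, and the first derivatives match because $\psi'(\zeta)=0$. The growth statements follow from the asymptotics of $F$. Finally, $\rho$ is proportional to $\psi(\max\{z,\zeta\})^2$, which gives (5). □

System (5) is the counterpart of the Kuhn–Tucker system in [3], with $\rho$ as the marginal return.

We next determine how much effort one searcher supplies. For a continuous $f:[0,\ell]\to\mathbb R^2$ and $r>0$, put

$$
\Sigma(f):=\{x:|x+W_s-f(s)|\le r\text{ for some }s\in[0,\ell]\},\qquad \mathcal A(f):=\mathbb E|\Sigma(f)|.
$$

Let $S(\ell)$ be the value of $\mathcal A$ for the straight track $f(s)=(vs,0)$, where $v>0$.

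**Theorem 4.** *Every $v$-Lipschitz $f:[0,\ell]\to\mathbb R^2$ satisfies $\mathcal A(f)\le S(\ell)$. Furthermore,*

$$
\lim_{\ell\to\infty}S(\ell)/\ell=\inf_{\ell>0}S(\ell)/\ell=\kappa(vr)>0.
$$

*Proof.* Suppose first that $f$ lies in a closed half-plane $H$ and that $f(s)\in\partial H$. Let $\sigma$ be the reflection in $\partial H$, and obtain $\hat f$ by reflecting the part of $f$ after time $s$. We claim that $\mathcal A(\hat f)\ge\mathcal A(f)$.

Let $p(x)$ be the probability that $|x+W_u-W_s-f(u)|\le r$ for some $u\le s$. Define $q(x)$ likewise with $u\ge s$. Translating $\Sigma(f)$ by $W_s$ and using independence of increments gives $\mathcal A(f)=\int(p+q-pq)$.

For $x\in H$, couple Brownian motions from $x$ and $\sigma x$ as mirror images until they meet, and let them agree afterwards. The first is always at least as close as the second to every point of $H$. Thus $p\ge p\circ\sigma$ and $q\ge q\circ\sigma$ on $H$, and

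$$
\mathcal A(\hat f)-\mathcal A(f)=\int_H(p-p\circ\sigma)(q-q\circ\sigma)\ge0.\tag{6}
$$

The area of the $r$-neighbourhood of a compact set is continuous in $r>0$. By dominated convergence, $\mathcal A$ is therefore continuous in the uniform norm. It suffices to treat polygons $z_0,\dots,z_n$ that have equal edges, are traversed at speed $v$, and satisfy $z_{j+1}\ne z_{j-1}$. Indeed, for large even $n$, we can join consecutive points $f(2j\ell/n)$ by two edges of length $v\ell/n$ and then perturb the edge directions slightly.

Fix such a polygon. Consider all polygons $z'$ with the same starting point and edge lengths such that

$$
\mathcal A(z')\ge\mathcal A(z),\qquad |z'_{j+1}-z'_{j-1}|\ge|z_{j+1}-z_{j-1}|\quad(0<j<n).
$$

This family is compact, so some member maximizes $|z'_n-z'_0|$.

Suppose that a vertex of this member lies outside the segment $[z'_0,z'_n]$. Then some supporting line of the polygon passes through an intermediate vertex and misses both endpoints. Reflect the later part of the polygon in that line. No distance between vertices decreases, so by (6) the result stays in the family. The distance between the endpoints strictly increases, which is impossible. Hence $z'$ lies on a line. Its edges are equal and it never reverses, so it is a straight run. This proves $\mathcal A(f)\le S(\ell)$.

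The limit exists and equals the infimum because $S$ is subadditive. It is at least $2rv$, as one sees from the vertical sections of the sausage. We evaluate it for completeness; compare [16].

Let $P^v_t$ be the semigroup with generator $\mathcal G=\frac12\Delta+v\partial_1$. Let $w(x)$ be the probability that this process ever visits the disc $|x|\le r$. Since Lebesgue measure is invariant,

$$
S(\ell+1)-S(\ell)=\int\mathbb P_x(\text{a visit in }[0,1],\text{ none in }[1,\ell+1])\,dx\longrightarrow\int(w-P_1^vw).
$$

As $w-P_1^vw=\int_0^1P^v_s(-\mathcal Gw)\,ds$, the limit is the total mass of $-\mathcal Gw$. This measure lies on the circle $|x|=r$, with density $-\frac12$ times the exterior radial derivative of $w$.

By Girsanov's formula, $e^{vx_1}w$ is the bounded solution of $\Delta u=v^2u$ outside the disc with boundary values $e^{vx_1}$. With $z=vr$ and polar angle $\vartheta$, it equals $\sum_nI_n(z)K_n(v|x|)e^{in\vartheta}/K_n(z)$. The mass is therefore

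$$
-\pi z\sum_n(-1)^nI_n(z)^2K_n'(z)/K_n(z).
$$

The Wronskian $I_nK_n'-I_n'K_n=-1/z$ and the derivative of the identity $\sum_n(-1)^nI_n^2=1$ reduce this to $\kappa(z)$. □

**Definition 5.** The *rate of a team* is $c:=\sum_i\kappa_i$, where $\kappa_i:=\kappa(v_ir_i)$. The *effort distribution* $\nu_T$ of an effort plan or a track plan is defined, respectively, by

$$
\int G\,d\nu_T:=\frac1{\log T}\int_1^T\!\!\int G_t(x)\varphi(t,x)\,dx\,dt,
\qquad
\int G\,d\nu_T:=\frac1{\log T}\sum_i\kappa_i\int_1^TG_t(f_i(t))\,dt,
$$

for bounded Borel $G$. In both cases its mass is at most $c$.

A straight track soon leaves the region where the target is likely to be. The next lemma folds it with little loss.

**Lemma 6.** *For fixed $v,r$ and large $m$, there is a $v$-Lipschitz pattern $f^m:[0,m]\to\mathbb R^2$ with*

$$
\max|f^m|=O(m^{3/4}),\qquad \mathcal A(f^m)\ge\kappa(vr)m-O(m^{11/12}),\qquad \mathbb E|\Sigma(f^m)|^2=O(m^2).
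$$

*Proof.* Put $\ell=m^{3/4}$, $d=m^{2/3}$, and $n=\lfloor m/(\ell+2d/v)\rfloor$. Choose $\xi_1,\dots,\xi_n$ independently and uniformly in the disc of radius $d$. Run through the segments $[\xi_j,\xi_j+(v\ell,0)]$ at full speed in alternating directions. Allow time $2d/v$ between runs, and rest at the end.

The $j$th run sweeps a set $\xi_j+E_j$, where $E_j$ depends only on $W$. The areas $|E_j|$ are independent with mean $S(\ell)$. Two different runs thus have expected overlap at most $S(\ell)^2/(\pi d^2)$. By Bonferroni's inequality, some choice of the $\xi_j$ gives

$$
\mathcal A(f^m)\ge nS(\ell)-\frac{n^2S(\ell)^2}{2\pi d^2}\ge\kappa(vr)m-O(m^{11/12}).
$$

For the second moment, cover the set swept in each unit time interval by a disc whose radius is $r+v$ plus the oscillation of $W$ on that interval. □

We can now describe the track plan. It is guided by the quantity

$$
H(t):=\mathbb E\big[\mathbf 1_{\{\tau>t\}}h(X_t/\sqrt t)\big].
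$$

**Algorithm 7**

*Step 0.* Let $c$ be the rate of the team and solve $C(\gamma)=c$ (see Lemma 10). Let the searchers wait until a large time $t$.

*Step 1.* Divide $[t,2t]$ into $n=\lfloor t^{2/5}\rfloor$ equal periods. Each consists of a transit of duration $t^{11/20}$ followed by a sweep of duration $m=t/n-t^{11/20}$. Let $s_j$ be the start of the $j$th sweep.

*Step 2.* Given centres $Z_{ij}$ in the support of $V_{s_j}$, searcher $i$ follows its pattern from Lemma 6, translated by $Z_{ij}$, during the $j$th sweep.

*Step 3.* Fix centres for which $H(2t)$ is at most its average over independent $Z_{ij}$ with densities $V_{s_j}/c$. Replace $t$ by $2t$ and return to Step 1.

All transits have length $O(\sqrt t)$, so the speed limits are respected when the initial $t$ is large.

## 3. Decay Analysis

The lower bounds come from comparing the target with a process that has prescribed marginals. To identify the optimal effort distribution, we also need perturbations of that process.

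Fix $\gamma>0$ and $\chi\in C_c^\infty(\mathbb R^2)$, and put

$$
\tilde h:=he^\chi,\qquad \tilde\rho:=\frac{\rho e^{2\chi}}{\int\rho e^{2\chi}},\qquad
\tilde V:=\gamma+\frac{L\tilde h}{\tilde h}=V+\frac{\operatorname{div}(\tilde\rho\nabla\chi)}{2\tilde\rho}-\frac{|\nabla\chi|^2}2.
$$

The function $\tilde V$ is bounded. The density $\tilde\rho$ is positive and Lipschitz, with Gaussian decay. Define

$$
\mathcal E:=\gamma-\int\tilde V\tilde\rho=\gamma-\int V\tilde\rho+\frac12\int|\nabla\chi|^2\tilde\rho.\tag{7}
$$

For $\chi=0$, (5) gives $\mathcal E=\gamma-aC(\gamma)$.

**Lemma 8.** *The process*

$$
M_t:=t^\gamma\,\tilde h(X_t/\sqrt t)\exp\Big(-\int_1^t\tilde V_s(X_s)\,ds\Big)
$$

*is a martingale for every starting point at time $1$. If $X_2$ is given the density $\tilde\rho_2$ and the law of the path is weighted by $M_t/M_2$, then $X_s$ has density $\tilde\rho_s$ for $2\le s\le t$.*

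*Proof.* Itô's formula applies in its Sobolev form, and the drift vanishes by the definition of $\tilde V$. The polynomial growth of $\nabla\tilde h$ makes $M$ a true martingale.

In logarithmic time, $X_t/\sqrt t$ is the Ornstein–Uhlenbeck process with generator $L$, which is reversible for $g$. Its Feynman–Kac semigroup with potential $\tilde V$ is therefore symmetric in $L^2(g)$. The weighted process is the transform of this semigroup by its eigenfunction $\tilde h$. It is conservative and symmetric for $\tilde h^2g$, so it preserves $\tilde\rho$. □

Taking $\chi=0$ and using $\inf h>0$, we obtain

$$
Q(T)=O(T^{-\gamma})\qquad\text{for the plan }\varphi=V_t,\text{ which has rate }C(\gamma).\tag{8}
$$

Below, $\mathbb E_\alpha$ refers to a Brownian motion that has density $\alpha$ at time $1$.

**Lemma 9.** *There is a constant $A=A(\gamma,\chi)$ with the following property. Let $R\ge4$, and let $\alpha,\beta$ be probability densities bounded by $1$ with second moments at most $3$. Then there is a law $\tilde{\mathbb P}$ on paths over $[1,R]$ such that, for every measurable path functional $\Phi\ge0$,*

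$$
\mathbb E_\alpha\big[e^{-\Phi}\beta(X_R/\sqrt R)\big]\ge e^{-A}R^{-\mathcal E}\exp(-\tilde{\mathbb E}\Phi).\tag{9}
$$

*Under $\tilde{\mathbb P}$, the density of $X_t$ equals $\tilde\rho_t$ for $2\le t\le R/2$ and is at most $A/t$ for all other $t\in[1,R]$.*

*Proof.* Choose three independent objects: $X_1$ with density $\alpha$, the weighted process of Lemma 8 on $[2,R/2]$, and $X_R$ with density $\beta_R$. Fill the two gaps with Brownian bridges.

Inside a gap, $X_t$ is a convex combination of the two independent endpoints plus an independent Gaussian vector. One of the coefficients is at least $1/2$, which gives the density bound.

The left side of (9) equals $\tilde{\mathbb E}[e^{-\Phi}Y]$, where

$$
Y=\frac{g_1(X_2-X_1)}{\tilde\rho_2(X_2)}\cdot\frac{M_2}{M_{R/2}}\cdot R\,g_{R/2}(X_R-X_{R/2}).
$$

By the moment assumptions and the boundedness of $\tilde\rho$, the logarithms of the first and third factors have means bounded below, uniformly in $R,\alpha,\beta$. By Lemma 8, the logarithm of the middle factor has mean $-\mathcal E\log(R/4)$. Jensen's inequality gives (9). □

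The actual density of $X_1$ is positive and continuous, so it dominates a multiple of the uniform density on the unit disc. Take $\alpha$ and $\beta$ equal to that uniform density, $R=T$, and $\Phi=\int_1^T\varphi(t,X_t)\,dt$. The two gaps contribute at most $2Ac\log2$ to $\tilde{\mathbb E}\Phi$. Hence, uniformly over effort plans of any given rate $c$,

$$
\log Q(T)\ge-\Big(\mathcal E+\int\tilde\rho\,d\nu_T\Big)\log T-O(1).\tag{10}
$$

**Lemma 10.** *The function $C$ is a convex increasing bijection of $(0,\infty)$, and $1/a(\gamma)$ is a subgradient of $C$ at $\gamma$.*

*Proof.* Apply (10), with parameter $\gamma$ and $\chi=0$, to the plan in (8) with parameter $\gamma'$. This yields

$$
\gamma'\le\gamma+a(\gamma)\big(C(\gamma')-C(\gamma)\big).\tag{11}
$$

Thus $C$ has a supporting line of positive slope at every point. It is consequently convex, continuous, strictly increasing, and unbounded.

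Applying (10) to $\varphi=0$ gives $C(\gamma)\le\gamma/a(\gamma)$. Subgradients are nondecreasing, so $C(\gamma)\le\gamma/a(1)$ for $\gamma\le1$. Hence $C(0+)=0$. □

**Theorem 11.** *Let $c>0$ and $C(\gamma)=c$. There are constants $b_1,b_2>0$, depending only on $c$ and the law of $X_0$, such that the following hold.*

1. *Every effort plan of rate $c$ has $Q(T)\ge b_1T^{-\gamma}$ for all $T\ge1$.*
2. *The plan $\varphi=V_t$ has $Q(T)\le b_2T^{-\gamma}$ for all $T\ge1$.*
3. *If an effort plan of rate $c$ has $Q(T)\le T^{-\gamma+o(1)}$, then $\nu_T$ converges weakly to $V(y)\,dy$.*

*Consequently, for $p>0$, some effort plan of rate $c$ has $\mathbb E\tau^p<\infty$ if and only if $c>C(p)$.*

*Proof.* Part 1 follows from (10) with $\chi=0$, since $\mathcal E=\gamma-ac$ and $\int\rho\,d\nu_T\le ac$. Part 2 is (8). The moment statement follows by integrating $T^{p-1}Q(T)$.

For part 3, let $\nu$ be a vague limit point of $\nu_T$. Since $\tilde\rho$ vanishes at infinity, (10) gives $\gamma\le\mathcal E+\int\tilde\rho\,d\nu$. By (7),

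$$
\int\rho e^{2\chi}\,(d\nu-V\,dy)\ge-\frac12\int|\nabla\chi|^2\rho e^{2\chi}\,dy
\qquad\text{for all }\chi\in C_c^\infty.
$$

At $\chi=0$ the left side is at most $0$ by (5), so it equals $0$. Replace $\chi$ by $\theta\chi$ and let $\theta\to0$ from both sides. The right side is $O(\theta^2)$, and therefore $\int\chi\rho\,(d\nu-V\,dy)=0$. Since $\rho>0$, we get $\nu=V\,dy$. This measure has the full mass $c$, so the convergence is weak. □

Inequality (9) cannot be applied directly to a team, since detection corresponds to $\Phi=\infty$. Moreover, searchers may concentrate their sweeps at any intermediate scale. The next lemma finds a scale at which they do so only rarely. After smoothing at that scale, their effect is reproduced by exponential detection with almost no additional effort.

Call a subset of the unit disc *large* if its area is at least $\pi/2$.

**Lemma 12.** *Fix $\gamma$, $\chi$, and $\bar c>0$. There is $b>0$ such that, for every $R\ge4$, the following holds whenever $\varepsilon=(R-1)/N$ is sufficiently small.*

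*Put $t_j=1+j\varepsilon$. For $0\le j<N$, let $D_j$ be any event determined by the path on $[t_j,t_{j+1}]$ such that $q_j(x):=\mathbb P(D_j\mid X_{t_j}=x)$ satisfies $\int q_j\le\bar c\varepsilon$. Let $\alpha,\beta$ be the uniform densities on any two large sets. Then*

$$
\mathbb E_\alpha\big[\mathbf 1_{\{\text{no }D_j\text{ occurs}\}}\,\beta(X_R/\sqrt R)\big]
\ge bR^{-\mathcal E}\exp\Big(-\sum_j\int q_j\,\tilde\rho_{t_{j+1}}\Big).\tag{12}
$$

*Proof.* Let $u_j$ be the density at time $t_j$ of the paths that avoid $D_0,\dots,D_{j-1}$. Let $\mu_j$ be the density at time $t_{j+1}$ of those among them for which $D_j$ occurs. Then

$$
u_{j+1}=P_\varepsilon u_j-\mu_j,\qquad0\le u_j\le1,\qquad\int\mu_j=\int u_jq_j\le\bar c\varepsilon.
$$

Put $\omega_j=\tilde\rho_{t_{j+1}}$ if $2\le t_{j+1}\le R/2$, and $\omega_j=A/t_{j+1}$ otherwise. The suprema and Lipschitz constants of these weights are bounded by a constant $A'$ independent of $R$.

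*Smoothing.* For $\delta,\eta\in(0,1)$, define

$$
w_j:=P_\eta u_j+\delta,\qquad\phi_j:=\log\frac{P_\varepsilon w_j}{w_{j+1}}.
$$

Since $w_{j+1}=P_\varepsilon w_j-P_\eta\mu_j$, we have $0\le\phi_j\le P_\eta\mu_j/w_{j+1}$. Also $w_{j+1}=e^{-\phi_j}P_\varepsilon w_j$ and $w_0\ge P_\eta\alpha$. Lemma 9, with initial density $P_\eta\alpha$ and $\Phi=\sum_j\phi_j(X_{t_{j+1}})$, gives

$$
\int w_N(x)\beta(x/\sqrt R)\,dx\ge e^{-A}R^{-\mathcal E}\exp\Big(-\sum_j\int\phi_j\omega_j\Big).\tag{13}
$$

For fixed $\delta,\eta$, we claim that

$$
\int\phi_j\omega_j\le\int\mu_j\,P_\eta(\omega_j/w_{j+1})=\int q_ju_j\,P_\eta(\omega_j/w_j)+o(\varepsilon),
$$

uniformly in $j$, $\alpha$, and the events. First, $\|w_{j+1}-w_j\|_\infty=O(\varepsilon/\eta)$, so replacing $w_{j+1}$ by $w_j$ costs $O(\varepsilon^2)$. Second, $P_\eta(\omega_j/w_j)$ is uniformly bounded and Lipschitz, and we evaluate it at $X_{t_j}$ in place of $X_{t_{j+1}}$. This costs $O(\varepsilon^{5/4})$ on increments of size at most $\varepsilon^{1/4}$. Larger increments have probability $\exp(-1/(2\sqrt\varepsilon))$. This proves the claim.

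Define

$$
d_j(x):=\int g_\eta(y-x)\,\big(u_j(x)-P_\eta u_j(y)\big)_+\,dy.
$$

Since $u_j(x)/w_j(y)\le1+\delta^{-1}(u_j(x)-P_\eta u_j(y))_+$, summing over $j$ yields

$$
\sum_j\int\phi_j\omega_j\le\sum_j\int q_j\omega_j+2A'\bar cR\sqrt\eta+\frac{A'}\delta\sum_j\int q_jd_j+o(1).\tag{14}
$$

*Choice of scale.* Fix $\lambda\ge2$ and an integer $J\ge1$, and suppose that $\varepsilon\le\lambda^{-2J-1}$. Consider the scales $\eta=\lambda^{-2l}$ for $1\le l\le J$. Put $n=\lceil\lambda\eta/\varepsilon\rceil$ and $s=n\varepsilon$, so that $\lambda\eta\le s\le2\lambda\eta\le2/\lambda$.

For $j\ge n$, the function $\bar u_j:=P_su_{j-n}$ is $s^{-1/2}$-Lipschitz, and

$$
\bar u_j-u_j=\sum_{i=0}^{n-1}P_{i\varepsilon}\mu_{j-1-i}\ge0.\tag{15}
$$

Hence $(u_j(x)-P_\eta u_j(y))_+\le|\bar u_j(x)-P_\eta\bar u_j(y)|+P_\eta(\bar u_j-u_j)(y)$, which gives

$$
d_j\le\frac2{\sqrt\lambda}+\sum_{i=0}^{n-1}P_{i\varepsilon+2\eta}\,\mu_{j-1-i}.
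$$

At most $2\eta/(\lambda\varepsilon)$ terms have $i\varepsilon<\eta/\lambda$, and each is at most $\bar c\varepsilon/(4\pi\eta)$. For the remaining terms we use

$$
g_{t+2\eta}\le B\,g_t+\frac1{\lambda^2\eta}\qquad(\eta/\lambda\le t\le\lambda\eta),
$$

where $B$ depends only on $\lambda$. To see this, scale to $\eta=1$. Outside a fixed disc the left side is below $\lambda^{-2}$, and inside that disc $g_t$ is bounded below. We obtain

$$
d_j\le\frac2{\sqrt\lambda}+\frac{3\bar c}\lambda+B\,G_{j,l},\qquad
G_{j,l}:=\sum_{\substack{0\le i<j\\ \lambda^{-2l-1}\le i\varepsilon<\lambda^{-2l+1}}}P_{i\varepsilon}\mu_{j-1-i}.
$$

The ranges of $i$ for different $l$ are disjoint, so $\sum_lG_{j,l}\le P_{j\varepsilon}\alpha-u_j\le1$. Some $l$ therefore satisfies $\sum_j\int q_jG_{j,l}\le\bar cR/J$. Choose this $l$, and use $d_j\le1$ for $j<n$. Then

$$
\sum_j\int q_jd_j\le\bar cR\Big(\frac2{\sqrt\lambda}+\frac{3\bar c+2}\lambda+\frac BJ\Big).\tag{16}
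$$

*Removal of the smoothing.* By (15), $\|\bar u_N-u_N\|_1\le2\bar c/\lambda$. Since $g_{s+\eta}\ge\frac s{s+\eta}g_s$, we also have $\|P_\eta\bar u_N-\bar u_N\|_1\le2/\lambda$. Thus the left side of (13) exceeds the left side of (12) by at most

$$
\delta R+(4\bar c+2)/\lambda.\tag{17}
$$

Put $\Lambda:=e^{-A-1}R^{-\mathcal E}\exp(-\sum_j\int q_j\omega_j)$. This is at least $\Lambda_0:=e^{-A-1}R^{-\mathcal E}e^{-A'\bar cR}$, which does not depend on the events.

Choose $\delta$, then $\lambda$, then $J$, and finally an upper bound for $\varepsilon$. By (16), these choices can make (17) at most $\Lambda_0/2$ and the sum of the last three terms of (14) at most $1$. The left side of (12) is then at least $\Lambda/2$.

The indices with $t_{j+1}\notin[2,R/2]$ contribute at most $3A\bar c$ to $\sum_j\int q_j\omega_j$. Hence (12) holds with $b=\frac12e^{-A-1-3A\bar c}$. □

**Theorem 13.** *Consider a team of rate $c=\sum_i\kappa(v_ir_i)$, and let $C(\gamma)=c$.*

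1. *Uniformly over track plans, $Q(T)\ge T^{-\gamma-o(1)}$ as $T\to\infty$.*
2. *The plan of Algorithm 7 has $Q(T)=O(T^{-\gamma})$.*
3. *If a track plan has $Q(T)\le T^{-\gamma+o(1)}$, then $\nu_T$ converges weakly to $V(y)\,dy$.*

*Consequently, for $p>0$, the team can achieve $\mathbb E\tau^p<\infty$ if $c>C(p)$ and cannot if $c<C(p)$.*

*Proof.* For parts 1 and 3, it is enough to show that, for each $\chi$ and uniformly over track plans,

$$
\log Q(T)\ge-\Big(\mathcal E+\int\tilde\rho\,d\nu_T+o(1)\Big)\log T.\tag{18}
$$

The proof of Theorem 11 then applies with (18) in place of (10).

Say that time $t$ has *level* $m$ if the density of $X_t/\sqrt t$ on the event $\{\tau>t\}$ is at least $m$ on some large set. This implies $Q(t)\ge m$.

*An initial level.* We show that every sufficiently large time $t$ has a positive level independent of the tracks. Put $r=\max r_i$ and $v=\max v_i$. Consider the points $y$ with $|y|\le\sqrt t$ whose second coordinate differs by at least $3r$ from that of every $f_i(t)$. The excluded area is at most $12kr\sqrt t$, so these points fill at least half of the disc.

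There is also $\xi\in[0,k(vt+6r)+1]$ such that the line $x_1=\xi$ stays at distance at least $3r$ from all tracks during $[1,t]$. Take the polygonal path that moves from $X_0$ to $(\xi,y_2)$ during $[0,1]$, waits there, and moves horizontally to $y$ during the last $\min\{1,r/v\}$ units of time. On $[1,t]$, it stays at distance at least $2r$ from every searcher.

Restrict $X_0$ to a bounded set of positive probability. These polygonal paths then have uniformly bounded energy. By the Cameron–Martin formula, the Brownian bridge from $X_0$ to $y$ stays at distance less than $r$ from the path with probability bounded below. This gives the required level.

*Propagation of levels.* Fix $R\ge4$ and rescale $[t,Rt]$ by $t$. Take $N=\lceil(R-1)t^{3/4}\rceil$, and let $D_j$ be detection during the $j$th interval. Before rescaling, each interval has length about $t^{1/4}$.

By Theorem 4, searcher $i$ contributes at most $(\kappa_i+o(1))\varepsilon$ to $\int q_j$. During one rescaled interval the searcher moves $O(t^{-1/4})$, and the target's displacement has Gaussian tails on the scale $t^{-3/8}$. Thus all but $o(\varepsilon)$ of this contribution comes from points within $t^{-1/8}$ of the searcher. Since $(s,x)\mapsto\tilde\rho_s(x)$ is bounded and uniformly continuous on $[1,R]\times\mathbb R^2$, for large $t$ we have

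$$
\sum_j\int q_j\tilde\rho_{t_{j+1}}\le1+\sum_i\kappa_i\int_t^{Rt}\tilde\rho_s(f_i(s))\,ds.
$$

Suppose that $t$ has level $m$. The rescaled density of undetected targets then dominates $m\alpha$, with $\alpha$ uniform on a large set. By Lemma 12 with $\bar c=c+1$, the corresponding density at time $Rt$ has average at least

$$
m':=m\,\frac be\,R^{-\mathcal E}\exp\Big(-\sum_i\kappa_i\int_t^{Rt}\tilde\rho_s(f_i(s))\,ds\Big)
$$

over every large set. The part of the unit disc where it is below $m'$ is therefore not large. So $Rt$ has level $m'$.

Iterating this and using the monotonicity of $Q$ gives (18) with an additional error $|\log(b/e)|/\log R$ inside the parentheses. Since $b$ does not depend on $R$, and $R$ is arbitrary, (18) follows.

*The upper bound.* Consider one pass of Algorithm 7 with independent random centres. Rescale by $t$, keep the notation $s_j$ for the rescaled times, and put $\theta=t^{-1/20}$. Condition on the rescaled starting position $X_1=y$. All estimates below are uniform in $y$.

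Let $\Sigma_{ij}$ be the set of centres for which searcher $i$ would detect the target in the $j$th sweep. Lemma 6 gives the following facts.

* The area $|\Sigma_{ij}|$ depends only on the target's increments during that sweep.
* Its mean is at least $(\kappa_i-O(\theta))/n$, and its $L^2$ norm is $O(1/n)$.
* The set $\Sigma_{ij}$ lies within a random distance $d_{ij}$ of $X_{s_j}$, where $\|d_{ij}\|_2=O(\theta)$.

Given the target's path, all sweeps fail with probability at most $e^{-\Pi}$, where

$$
\Pi:=\frac1c\sum_{i,j}\int_{\Sigma_{ij}}V_{s_j}.
$$

We compare $\Pi$ with $\Phi:=\int_1^2V_s(X_s)\,ds$. Cut $V$ off linearly near the edge of its disc. This gives $0\le V^-\le V$, with Lipschitz constant $O(\theta^{-1/2})$ and with $V^-=V$ outside an annulus of area $O(\theta^{1/2})$. Then

$$
\Pi\ge\frac1c\sum_{i,j}|\Sigma_{ij}|\Big(V^-_{s_j}(X_{s_j})-O(\theta^{-1/2})\,d_{ij}\Big).
$$

The terms containing $d_{ij}$ have total $L^1$ norm $O(\theta^{1/2})$. In the other terms, replace each area by its mean. The error is a sum of martingale differences with $L^2$ norm $O(n^{-1/2})$. What remains is at least

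$$
(1-O(\theta))\,\frac1n\sum_jV^-_{s_j}(X_{s_j}).
$$

This Riemann sum differs from $\int_1^2V_s^-(X_s)\,ds$ by $O(\theta^{-1/2}n^{-1/2})$ in $L^1$. Finally, the density of $X_s$ is at most $1/(2\pi(s-1))$, so

$$
\mathbb E\int_1^2(V_s-V_s^-)(X_s)\,ds=O\Big(\int_0^1\min\{1,\theta^{1/2}/u\}\,du\Big)=O(\theta^{1/3}).
$$

Altogether, $\mathbb E(\Phi-\Pi)_+=O(\theta^{1/3})$. Since $\Phi$ is bounded, $\|(\Phi-\Pi)_+\|_2=O(\theta^{1/6})$.

Now $e^{-\Pi}\le e^{-\Phi}+(\Phi-\Pi)_+$, and Lemma 3 gives $\|h(X_2/\sqrt2)\|_2=O(h(y))$. Lemma 8 and the Cauchy–Schwarz inequality yield

$$
\mathbb E\big[e^{-\Pi}h(X_2/\sqrt2)\big]\le2^{-\gamma}\big(1+O(\theta^{1/6})\big)h(y).
$$

By the Markov property, the centres chosen in Step 3 satisfy

$$
H(2t)\le2^{-\gamma}\big(1+O(t^{-1/120})\big)H(t).
$$

The errors are summable over successive doublings of $t$. Since $\inf h>0$ and $Q$ is nonincreasing, part 2 follows. The moment statement follows from parts 1 and 2. □

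## 4. Computation of the Exponent

The equation $C(\gamma)=c$ can be solved by the Newton iteration

$$
\gamma_{n+1}=\gamma_n-a(\gamma_n)\big(C(\gamma_n)-c\big),
$$

which converges superlinearly from every $\gamma_0>0$ without a line search. Indeed, (11) shows that $\gamma_n$ is at least the root for $n\ge1$. From then on the sequence is nonincreasing, and its limit is the root because $a$ is bounded below on compact intervals. Unless the iteration terminates, both $1/a(\gamma_n)$ and the secant slope of $C$ between the root and $\gamma_n$ tend to the right derivative of $C$ at the root. The ratio of successive errors therefore tends to zero.

For integer $\gamma$, the function $F$ is a polynomial. Table 1 gives the first two thresholds.

**Table 1.** Rates above which a moment of $\tau$ can be made finite.

| Moment | $\gamma$ | $F(z)$ | $\zeta$ | $C(\gamma)$ |
|---|---|---|---|---|
| $\mathbb E\tau$ | $1$ | $z-1$ | $3$ | $27\pi/4$ |
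| $\mathbb E\tau^2$ | $2$ | $z^2-4z+2$ | $4+\sqrt6$ | $(29/2+3\sqrt6)\pi$ |

Suppose now that the target has variance $\sigma^2$ per coordinate and unit time, and that there are $k$ identical searchers. Divide space by $\sigma$ and put $z=vr/\sigma^2$. By Theorem 13, a finite mean detection time is attainable if

$$
k\sum_{n\in\mathbb Z}(-1)^n\frac{I_n(z)}{K_n(z)}>\frac{27}4,
$$

and is unattainable if the reverse strict inequality holds.

For $z=1$, the ratios $I_n/K_n$ with $n=0,1,2,3$ are approximately $3.007$, $0.939$, $0.0835$, and $0.0031$. They decrease in $n$, so the alternating sum lies between $1.28$ and $1.30$. When $vr=\sigma^2$, six searchers can therefore find the target in finite mean time, and five cannot.

## 5. Conclusions

For a planar Brownian target, we have determined the optimal decay exponent, the limiting distribution of effort that every plan with this exponent must have, and the threshold for each moment of the detection time. The same formulas govern divisible effort and searchers with bounded speeds and disc sensors.

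For divisible effort, the two bounds agree up to a constant factor. For searchers, the lower bound loses a factor $T^{o(1)}$, so the case $c=C(p)$ remains open in that model.
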